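# Set Operations on PaC-Trees without Split or Join

Claude

*Autonomous unpublished manuscript*

## Abstract

PaC-trees are purely functional weight-balanced search trees whose leaves are blocks of $B$ to $2B$ keys. Dhulipala, Blelloch, Gu and Sun proved that the union, intersection and difference of two PaC-trees of sizes $m\le n$ can be computed in $O(m\log\frac nm+\min(n,mB))$ work and $O(\log n\log m)$ span. Their theorem assumes that a block can be encoded and decoded in linear work and logarithmic span. Its proof analyzes split, join, unfolding and refolding, and builds on an earlier analysis of uncompressed trees.

This paper gives a short proof of the same theorem, under the same assumption, using a different algorithm. We push the keys of the smaller set down the larger tree and rebuild a subtree as soon as its weight is within a constant factor of $B$ plus the number of keys that reach it. Everywhere else, a single or double rotation restores balance without opening a block. The only results we import are parallel merging and filtering of arrays. If encoding and decoding instead take $O(B)$ sequential time per block, the span grows by only an additive $O(B)$.

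## 1 Introduction

Functional collection libraries use set operations to apply batches of updates while preserving old versions. Balanced binary trees support these operations well, but spend a node on every key. The PaC-trees of Dhulipala, Blelloch, Gu and Sun [7] save most of this space by packing the leaves into arrays, which may be compressed. The main cost theorem of [7] (Theorem 6.7 of the arXiv version, also shown in its Table 1) says that the packing adds only $O(\min(n,mB))$ to the optimal work of a set operation.

The algorithm behind that theorem splits one tree by the root of the other, recurses, and joins the results. Splits and joins can both cut into blocks. The proof therefore needs cost bounds for both primitives on blocked trees, a second mode in which blocks stay unfolded, and a pass that refolds them. It then accounts separately for four kinds of work, using the analysis of uncompressed trees in [2] to bound the splits.

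We replace all of this by one stopping rule. Suppose that $a\ge1$ keys of the smaller set reach a subtree of weight $w$, and let $K$ be a suitable constant.

- If $w<K(a+B)$, we rebuild the subtree. This costs $O(a+B)$, which the $a$ keys can pay for.
- If $w\ge K(a+B)$, we recurse. The weights of the two children change by only a small fraction, and both are far larger than a block. Hence $O(1)$ rotations above the blocks suffice.

Apart from rebuilding, the only non-constant cost in a call is one binary search.

The contributions of this paper are:

- A self-contained proof of the set-operation theorem of [7] (Theorem 6.1 below). It holds in the worst case, for every block size and every balance parameter allowed there, and for both orders of the operands of a difference.
- An $O(\log n\log m+B)$ span bound when blocks take $O(B)$ sequential time to encode and decode (Theorem 6.4).

The theorem of [7] asserts that algorithms with the stated costs exist, and we prove it with a new algorithm. That paper also gives a weaker work bound, $O(m\log\frac nm+mB)$, for its basic join-based code. We do not reanalyze that code.

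## 2 Related Work

Brown and Tarjan [6] merged balanced trees sequentially in $O(m\log\frac nm)$ time. Adams [1] expressed set operations through split and join, and Blelloch, Ferizovic and Sun [2] proved that this approach has optimal work and $O(\log n\log m)$ span. Their proof groups the nodes into layers and applies concavity in each layer. Lemma 6.3 is a short form of that argument.

Pushing a sorted array down a tree by binary search is the `multi_insert` algorithm of PAM [14] and of [7], where it is followed by joins. The implementation in [7] also merges arrays directly once a subproblem has $O(B)$ keys in total. Later batch updates on a spatial variant of PaC-trees [11] again rely on join.

Partial rebuilding is a classical technique [13], which Erb, Kobitzsch and Sanders [9] applied to parallel bulk updates of weight-balanced B-trees. The closest idea to ours is due to Blelloch, Fineman, Gu and Sun [3], who rotate at nearly balanced nodes and reconstruct badly unbalanced subtrees. Their set algorithms are more involved and achieve the better span $O(\log n)$, for trees without blocks. The point specific to this paper is that one test, made on the way down, settles both the balance and the blocks.

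Two further ingredients are borrowed. The rotations are those of Nievergelt and Reingold [12] and Blum and Mehlhorn [5]; we prove the version we need. Pairing each subtree with the key just before it, starting from $-\infty$, is the leading-key convention of PaB-trees [10], and resembles the heads of C-trees [8].

## 3 Preliminaries

**Binary search trees.** A tree is empty (*nil*), a *block* holding a sorted array of keys, or a *regular node* $\texttt{node}(L,k,R)$ with $L<k<R$. A *leaf* is a block or a regular node with two empty children. We identify a tree with its set of keys. Its *size* $|T|$ is the number of keys and is stored at its root. Its *weight* is $w(T)=|T|+1$, so $w(\texttt{node}(L,k,R))=w(L)+w(R)$.

**Parallelism.** We measure work and span in the binary fork-join model, with unit-cost comparisons, and write `||` between parallel calls. As in [7], $\log x$ in a cost bound means $\log_2(x+1)$. Our algorithms never modify their inputs.

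**Arrays.** Two sorted arrays of total length $s$ can be merged, and an array of length $s$ can be filtered by prefix sums, in $O(s)$ work and $O(\log s)$ span [4]. The same bounds follow for the union or difference of two sorted arrays: merge them, compare neighbors to find the common keys, and filter. A slice of an array is represented by its endpoints.

**Encoding schemes.** Until Section 6.1 we make the assumption of [7] that a block of $s$ keys can be encoded or decoded in $O(s)$ work and $O(\log s)$ span. Uncompressed blocks satisfy it.

## 4 PaC-Trees

Fix an integer $B\ge1$ and a constant $0<\alpha\le1-1/\sqrt2$. Hidden constants depend on $\alpha$ but not on $B$.

**Definition 4.1 (PaC-tree [7]).** A tree $T$ is a PaC-tree if it has two properties.

- **(Weight Balance)** Each child of a regular node $v$ has weight at least $\alpha w(v)$, and hence at most $(1-\alpha)w(v)$.
- **(Blocked Leaves)** If $|T|\ge B$, every leaf is a block of $B$ to $2B$ keys. If $|T|<B$, all nodes are regular.

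A PaC-tree has height $O(\log|T|)$, and its subtrees are PaC-trees. We handle blocks only through the following two conversions.

**Lemma 4.2.** *A PaC-tree of $s\ge1$ keys can be converted to a sorted array (`flatten`), and a sorted array of $s$ keys to a PaC-tree (`build`), in $O(s)$ work and $O(\log s)$ span.*

*Proof.* To flatten, recurse on both children in parallel and decode each block. The stored sizes give the output positions.

To build, return *nil* if $s=0$ and a block if $B\le s\le2B$. Otherwise make the median the root and build the two halves in parallel. Their weights differ by at most one, so each has at least a fraction $1/3>\alpha$ of the total. If $s>2B$, both halves have at least $B$ keys, so all leaves are blocks. If $s<B$, no block is created.

Both recursions have depth $O(\log s)$, and every node they visit or create holds at least one key. ∎

## 5 Algorithms

Figure 1 shows the code. It uses the constants
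$$\beta=\alpha(1-\alpha),\qquad K=\lceil 2/\alpha^2\rceil .$$
The bound on $\alpha$ says that $2(1-\alpha)^2\ge1$. This gives
$$1-2\alpha\ \ge\ 2\beta\ \ge\ \alpha\qquad\text{and}\qquad 2\beta^2\ge\alpha^2. \tag{1}$$

```
 1  update(h, T, A) {
 2    if (|A| == 0) return (h, T);
 3    if (w(T) < K(|A| + B)) {
 4      X = (h followed by flatten(T)) ⊕ A;          // on sorted arrays
 5      return (X[0], build(X[1..])); }
 6    (L, k, R) = T;
 7    cut A into A_L (keys < k) and A_R (keys ≥ k);  // binary search
 8    (h', L') = update(h, L, A_L) || (k', R') = update(k, R, A_R);
 9    return (h', balance(L', k', R')); }

10  balance(L, k, R) {          // for w(L) ≤ w(R); otherwise mirrored
11    W = w(L) + w(R);
12    if (w(L) ≥ αW) return node(L, k, R);
13    (M, r, Z) = R;
14    if (w(Z) ≥ αW) return node(node(L, k, M), r, Z);
15    (M1, c, M2) = M;
16    return node(node(L, k, M1), c, node(M2, r, Z)); }
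```

**Figure 1.** The algorithm. The operation ⊕ is either ∪ or ∖, and `node` only allocates a regular node.

**Balance.** This function combines two large trees whose weights are nearly balanced.

**Lemma 5.1.** *Let $L<k<R$, where $L$ and $R$ are PaC-trees, and let $W=w(L)+w(R)$. If*
$$\min(w(L),w(R))\ \ge\ \beta W\ \ge\ 2B,$$
*then `balance`$(L,k,R)$ returns a PaC-tree on $L\cup\{k\}\cup R$ in $O(1)$ work, without opening a block.*

*Proof.* Assume $w(L)\le w(R)$. Let $x,y,z,y_1,y_2$ be the weights of $L,M,Z,M_1,M_2$ divided by $W$. Any tree of weight above $2\beta W\ge4B>2B+1$ has a regular root.

If $x\ge\alpha$, line 12 returns a balanced node. Otherwise $\beta\le x<\alpha$. Then $w(R)>(1-\alpha)W>2\beta W$, so line 13 is valid. The balance of $R$ gives $y,z\ge\alpha(1-x)>\beta$ and $y\le1-\alpha$.

*Single rotation ($z\ge\alpha$).* The root is balanced because $x+y\ge2\beta\ge\alpha$. Its left child is balanced because $x,y\ge\beta\ge\alpha(1-z)=\alpha(x+y)$.

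*Double rotation ($z<\alpha$).* Now $x$ and $z$ both lie in $[\beta,\alpha)$, so $y>1-2\alpha\ge2\beta$ and line 15 is valid. Using $\alpha y\le y_1\le(1-\alpha)y$ and (1), we get
$$
\begin{aligned}
\alpha y_1&\le\beta y\le(1-\alpha)\,x,\\
\alpha x&<\alpha^2\le2\beta^2<\beta y\le(1-\alpha)\,y_1,\\
x+y_1&\ge\beta+\alpha y>\beta+\alpha^2=\alpha .
\end{aligned}
$$
The first two lines say that $\texttt{node}(L,k,M_1)$ is balanced. The third says that it has at least an $\alpha$ fraction of the total weight. The same inequalities hold with $z,y_2$ in place of $x,y_1$. So all three new nodes are balanced.

It remains to check the leaves. Both $L$ and $R$ have at least $2B-1\ge B$ keys, so their leaves are blocks. Every new node has as a child $L$, $Z$ or another new node. Since $L$ and $Z$ have weight at least $\beta W\ge2$, they are nonempty, so no new node is a leaf. ∎

**Update.** This function takes a tree $T$, a *head* $h$ smaller than every key of $T$, and a sorted array $A$ of distinct keys. The pair $(h,T)$ represents the set $\{h\}\cup T$, which has exactly $w(T)$ keys. The key at the root becomes the head of the right subtree. If that key is deleted, the right call returns its replacement, so deletions need no special case.

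**Lemma 5.2.** *Let $T$ be a PaC-tree, and suppose that $X=(\{h\}\cup T)\oplus A$ is nonempty. Then `update`$(h,T,A)$ returns $(h',T')$, where $h'=\min X$ and $T'$ is a PaC-tree on $X\setminus\{h'\}$.*

*Proof.* We use induction on $|T|$. The claim is immediate if the call returns on line 2 or line 5.

Otherwise let $w=w(T)$ and $a=|A|$. The test on line 3 failed, so $\alpha^2w\ge2(a+B)$. In particular $w>2B+1$, and the root of $T$ is regular. The keys of $X$ smaller than $k$ form $X_L=(\{h\}\cup L)\oplus A_L$, and the others form $X_R=(\{k\}\cup R)\oplus A_R$.

Each key of $A$ changes the size of a set by at most one. Hence $|X_L|,|X_R|\ge\alpha w-a$, and $W=|X|$ lies between $w-a$ and $w+a$. Since $\alpha-\beta=\alpha^2\le\beta<1$,
$$(\alpha w-a)-\beta W\ \ge\ \alpha^2w-2a\ >\ 0
\qquad\text{and}\qquad
\beta W\ \ge\ \alpha^2w-a\ \ge\ 2B .$$
Thus $|X_L|,|X_R|\ge\beta W\ge2B$. Both sets are nonempty, so by induction line 8 returns their representations, with $w(L')=|X_L|$ and $w(R')=|X_R|$. Lemma 5.1 now applies to line 9. ∎

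**Union, intersection and difference.** Let $T$ be the larger input, and flatten the smaller input into $A$. Call `update`$(-\infty,T,A)$, where $-\infty$ is a dummy key below all others. The dummy is never deleted, so Lemma 5.2 applies and the returned head is $-\infty$. The returned tree is $T\cup A$ or $T\setminus A$, according to the choice of $\oplus$.

The other two operations, $A\cap T$ and $A\setminus T$, only require knowing which keys of $A$ lie in $T$. Each key of $A$ reaches line 4 in exactly one call. Both sets are cut at the same keys on the way down, so if the key lies in $T$, it lies in that call's pair. We therefore run the union and let the merges on line 4 record these matches in an array of $|A|$ flags. We then filter $A$ by the flags and apply `build`.

## 6 Theoretical Guarantees

**Theorem 6.1 ([7]).** *Suppose that blocks can be encoded and decoded in linear work and logarithmic span. Given two PaC-trees of sizes $1\le m\le n$, their union, their intersection, and their difference in either order can be computed as PaC-trees in*
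$$O\!\left(m\log\frac nm+\min(n,mB)\right)\ \text{work}\qquad\text{and}\qquad O(\log n\log m)\ \text{span}.$$

Section 5 established correctness. The steps outside `update` take $O(m)$ work and $O(\log m)$ span. The work inside it falls into two categories:

1. ***rebuild work***: the work of calls that return on line 5;
2. ***search work***: the work of calls that reach line 6, excluding their recursive calls.

A call that returns on line 2 takes constant time, which we charge to its parent.

For a call $v$, let $w_v$ be the weight of its tree and $a_v$ the length of its array. Calls in both categories have $a_v\ge1$. We say that a family of calls is *independent* if none is an ancestor of another. Independent calls receive disjoint subsets of $\{-\infty\}\cup T$ and disjoint slices of $A$. So every independent family satisfies
$$\sum_v w_v\le n+1\qquad\text{and}\qquad\sum_v a_v\le m. \tag{2}$$

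**Lemma 6.2.** *The rebuild work is $O(\min(n,mB))$.*

*Proof.* The rebuilding calls are independent, and call $v$ costs $O(w_v+a_v)$ by Lemma 4.2. By (2), the total is $O(n)$. The test on line 3 also gives $w_v+a_v=O(a_v+B)=O(a_vB)$. By (2) again, the total is $O(mB)$. ∎

**Lemma 6.3.** *The search work is $O(m\log\frac nm)$.*

*Proof.* A call $v$ in this category performs one binary search and one `balance`, so it costs $O(\log a_v)=O(\sqrt{a_v})$.

Let $\rho=1/(1-\alpha)$ and $t=(n+1)/m$. Put $v$ in layer $i\ge0$ if $\rho^i\le w_v<\rho^{i+1}$. Weights fall by a factor of at least $\rho$ from parent to child, so each layer is independent. By (2), layer $i$ has at most $(n+1)/\rho^i$ calls, and their values $a_v$ sum to at most $m$. Using first $\sqrt{a_v}\le a_v$ and then the Cauchy–Schwarz inequality,
$$\sum_{v\text{ in layer }i}\sqrt{a_v}\ \le\ \min\!\left(m,\ \sqrt{m\cdot\frac{n+1}{\rho^i}}\right)=m\cdot\min\!\left(1,\sqrt{t/\rho^i}\right).$$
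There are $O(\log\frac nm)$ layers with $\rho^i<t$, and each contributes at most $m$. The remaining layers form a geometric series with sum $O(m)$. ∎

*Proof of Theorem 6.1.* Lemmas 6.2 and 6.3 give the work bound. A path in the recursion has $O(\log n)$ calls. Each call but the last adds $O(\log m)$ span. The last rebuilds at most $n+m+1$ keys, in $O(\log n)$ span. The total span is $O(\log n\log m)$. ∎

### 6.1 Non-parallelizable Encoding Schemes

Some encodings, such as difference encoding with byte codes, are normally decoded sequentially. For these, the span bound in [7, §6.2] pays $O(B)$ at every level of the recursion. In our algorithm this cost is paid only a constant number of times along any path.

**Theorem 6.4.** *Suppose that encoding or decoding a block takes $O(B)$ work and $O(B)$ span. Then the operations of Theorem 6.1 keep their work bound and have span $O(\log n\log m+B)$.*

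*Proof.* Only `flatten` and `build` touch the contents of blocks. Each handles its blocks in parallel, so its work bound is unchanged and its span grows by $O(B)$. A dependence path meets at most four of these invocations: the initial `flatten`, the two in one rebuilding call, and the final `build`. ∎

## 7 Conclusion

We have reproved the work and span bounds for set operations on PaC-trees from a single stopping rule. Where the rule stops the recursion, rebuilding accounts for the term $\min(n,mB)$. Where it does not, rotations take constant time, and the binary searches account for the term $m\log\frac nm$. We have not implemented the algorithm or optimized $K$, which is $24$ for the value $\alpha=0.29$ used in [7].
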